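# A Short Proof of the Cost and Delay Guarantees for Online Service Migration in Edge-Clouds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Urgaonkar, Wang, He, Zafer, Chan and Leung designed an online algorithm that routes requests and migrates services in an edge-cloud without knowing the statistics of its users. Their main theorem bounds its average cost, its worst-case delay, and its cost when its subproblems are solved approximately. We give a short, self-contained proof of all three parts in the original setting: mobility and demand form a finite ergodic Markov chain, the back-end can absorb peak arrivals, and the renewal state lies in the irreducible configuration chain of the benchmark policy. The proof combines one deterministic drift inequality with one correlation estimate. It needs no slack in the stability constraints, and it improves the $O(\log V/V)$ term of the cost bound to $O(1/V)$, where $V$ is the tradeoff parameter. The delay bound holds as originally stated for the number of whole slots spent waiting. If the departure slot is also counted, it holds after rounding up, and we show that rounding is necessary.

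## I. Introduction

An edge-cloud runs services close to mobile users. When the users move, the operator can pay to carry their requests farther, or pay to move the services. The price of a move depends on where the services currently are, so this is a Markov decision problem (MDP), typically with a very large state space.

Urgaonkar et al. [1] showed that a queue-based online algorithm comes close to the optimal cost of this MDP. The proof of their main result [1, Theorem 3] has several stages. Six lemmas show that a decoupled policy reproduces the optimal costs. An augmented copy of that policy is then compared with the algorithm through a conditional drift over renewal frames, using six further estimates. Markov dependence is handled by shifting each frame by $O(\log V)$ slots. The shift creates boundary terms, as well as a bias that is absorbed by assuming slack in the stability constraints. The delay bound is quoted from [2], and the proof for approximate solvers is omitted.

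In this paper, we prove the theorem without running any comparison policy alongside the algorithm. The argument has three steps.

1) We bound each minimum computed by the algorithm by an average over its feasible choices.
2) We add these bounds to a drift inequality that holds on every sample path. The sum telescopes and leaves one random error term.
3) We bound the mean of that term once, over the whole horizon, by writing each backlog as the sum of its increments.

The same calculation covers exact and approximate solvers. No result of [1] is used, and the only outside inputs are textbook facts about finite Markov chains.

## II. Related Work

The model, the algorithm, the theorem, and the idea of decoupling the configuration process from the users are all due to [1]. We know of no other proof of the theorem. Quadratic drift-plus-penalty analysis is developed in Neely's book [2], its ratio form for renewal frames in [3], and sample-path drift over several slots in [4]. Our delay argument is the persistent-service argument of [2, Lemma 5.5], written out in full.

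Huang and Neely [5] removed the $\log V$ factor for MaxWeight under Markov dynamics, in a model without reconfiguration costs. They measure drift between return times of the environment, and we follow them in comparing with averages rather than with a running policy. Here the algorithm already has frames of its own, so we avoid introducing a second family. Instead we expand the backlog into increments and apply a mixing bound, a device used by Mou and Maguluri [6] in heavy-traffic analysis.

Our drift inequality also covers two cases that the analysis in [1] passes over. First, a virtual queue can be reset to zero from a large value, whereas [1, Appendix D] assumes that its decrements are bounded by the service rates. Second, the algorithm cannot send more than its backlog to the back-end, so the back-end action of the comparison policy in [1, Appendix C] need not be available to it. Neither case turns out to change the constants.

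## III. Problem Formulation

We use a single index $i=(k,m)$ for application $k$ at edge-cloud $m$. Dropping the index gives a vector, a dot denotes the inner product, vector inequalities are componentwise, and $y^+=\max[y,0]$.

### A. System Model

*Environment:* The user locations and new requests in slot $t$ form a state $x(t)$. This is a finite, irreducible, aperiodic Markov chain with transition matrix $P$ and stationary law $\pi$. It is uncontrolled: given all states and decisions through slot $t$, the law of $x(t+1)$ is $P(x(t),\cdot)$. Put

$$d(j)=\max_x\|P^j(x,\cdot)-\pi\|_{\rm TV},\qquad \delta=2\sum_{j\ge1}d(j). \tag{1}$$

The mixing time $t_{\rm mix}=\min\{j\ge1:d(j)\le1/4\}$ is finite, and $d(j)\le2^{-\lfloor j/t_{\rm mix}\rfloor}$ [7, Ch. 4]. Hence $\delta\le4t_{\rm mix}$.

*Decisions:* After observing $x(t)$, the controller makes three choices.

- It picks a routing from a finite nonempty set $\mathcal R(x(t))$. Together with $x(t)$, this fixes the arrivals $R_i(t)\in[0,R_i^{\max}]$ and a cost $C(t)\in[0,C_{\max}]$.
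- It picks a configuration $h(t)$ from a finite set $\mathcal H$. This gives service rates $\mu_i(t)=\mu_i(h(t))\in[0,\mu_i^{\max}]$ and costs $W(t)=W_{h(t-1)h(t)}\in[0,W_{\max}]$.
- It picks back-end transfers $\upsilon_i(t)\in[0,\upsilon_i^{\max}]$, at cost $E(t)=e\cdot\upsilon(t)$ with $e\ge0$.

As in [1], we assume $R^{\max}\le\upsilon^{\max}$.

*Request Queues:* Requests are served in FIFO order, and

$$U_i(t+1)=\big(U_i(t)-\mu_i(t)-\upsilon_i(t)+R_i(t)\big)^+. \tag{2}$$

### B. MDP Benchmark

The constants in [1, Theorem 3] are defined from the steady state of a stationary policy whose average costs equal the optimal costs of the delay-constrained MDP. We need only one slot of this steady state. Call a random tuple $(x,r,\upsilon,h^-,h)$ a *benchmark* if the following hold.

1) The state $x$ has law $\pi$, the routing $r$ lies in $\mathcal R(x)$, and $0\le\upsilon\le\upsilon^{\max}$.
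2) The previous and current configurations $h^-$ and $h$ have the same law $\nu$. The matrix $\theta_{gg'}=\Pr\{h=g'\mid h^-=g\}$ is irreducible on the support $\mathcal H'$ of $\nu$.
3) The mean arrival, local service and back-end vectors satisfy $\bar R\le\bar\mu+\bar\upsilon$.

We denote its mean routing, reconfiguration and back-end costs by $c^*,w^*,e^*$.

The steady state used in [1] is a benchmark. Condition 3 is a weaker form of the constraint [1, (10)]. Irreducibility is presupposed in [1, (14) and Lemma 3]. It holds whenever the steady state is carried by one recurrent class, since paths in that class project to paths of $\theta$.

## IV. Decoupling the Benchmark

Let $\bar C_x$ and $\bar R_x$ be the conditional means of the benchmark's routing cost and arrivals given $x$. Their $\pi$-averages are $c^*$ and $\bar R$.

Fix $h_0\in\mathcal H'$, and let $g_0=h_0,g_1,g_2,\dots$ be a Markov chain with matrix $\theta$. Its stationary law is $\nu$, because $h^-$ and $h$ both have law $\nu$. Let $T^{\rm dec}$ be its first return time to $h_0$. In a finite irreducible chain, this time has finite moments, and the expected number of visits to $g$ at times $0,\dots,T^{\rm dec}-1$ is $\nu(g)\,\mathbb E T^{\rm dec}$ [8, Sec. 1.7]. By the Markov property, every function $\psi$ therefore satisfies

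$$\mathbb E\sum_{\tau=0}^{T^{\rm dec}-1}\psi(g_\tau,g_{\tau+1})=\mathbb E T^{\rm dec}\;\mathbb E\,\psi(h^-,h). \tag{3}$$

Define $\Upsilon=\mathbb E\{T^{\rm dec}(T^{\rm dec}-1)\}/\mathbb E T^{\rm dec}$. For the benchmark of [1], $\theta$ is the matrix in [1, (11)], and $\Upsilon,\bar\mu,\bar\upsilon$ are the quantities written there as $\Upsilon^{\rm dec}_{h_0},\mu^{\rm dec},\upsilon^{\rm dec}$.

## V. Online Control Algorithm

We now recall the algorithm of [1] and record what we need from each component. Its parameters are $V>0$, a vector $0\le\sigma\le\upsilon^{\max}$, and the renewal state $h_0$. It keeps virtual queues

$$Z_i(t+1)=\begin{cases}\big(Z_i(t)-\mu_i(t)-\upsilon_i(t)+\sigma_i\big)^+&\text{if }U_i(t)>\mu_i(t)+\upsilon_i(t),\\0&\text{otherwise.}\end{cases} \tag{4}$$

Initially $U(0)=Z(0)=0$ and $h(-1)=h_0$. We write

$$Q=U+Z,\qquad S_i=\mu_i^{\max}+\upsilon_i^{\max},\qquad J_i=2S_i^2+\sigma_i^2+(R_i^{\max})^2,\qquad J=\sum_iJ_i.$$

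We take $J>0$, since otherwise there are no requests and no service.

### A. User-to-Edge-Cloud Request Routing

In each slot, the routing minimizes $VC(t)+U(t)\cdot R(t)$ over $\mathcal R(x(t))$. Call the minimum $m(t)$. It is at most the average under the benchmark's conditional routing law, so

$$m(t)\le Vc^*+U(t)\cdot\bar R+\xi(t), \tag{5}$$

where $\xi(t)=V(\bar C_{x(t)}-c^*)+U(t)\cdot(\bar R_{x(t)}-\bar R)$.

### B. Edge-Cloud to Back-End Cloud Request Routing

Let $b_i(t)=\upsilon_i^{\max}$ if $Q_i(t)>Ve_i$, and $b_i(t)=0$ otherwise. The algorithm sends $\upsilon_i(t)=\min[U_i(t),b_i(t)]$. The following lemma lets us work with the nominal service rate $s_i(t)=\mu_i(t)+b_i(t)$.

**Lemma 1:** Under this rule, for any routings and configurations and all $i,t$,

$$U_i(t)\le Ve_i+R_i^{\max},\qquad Z_i(t)\le Ve_i+\sigma_i,\qquad Q_i(t)\le Ve_i+R_i^{\max}+\sigma_i, \tag{6}$$

$$U_i(t+1)\le(U_i(t)-s_i(t))^++R_i(t),\qquad Z_i(t+1)\in\{0,\ Z_i(t)+\sigma_i-s_i(t)\}. \tag{7}$$

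*Proof:* We induct on $t$, noting that (6) holds at $t=0$. If $\upsilon_i(t)<b_i(t)$, the whole backlog is sent. Then $U_i(t+1)\le R_i(t)$ and $Z_i(t+1)=0$, which gives both claims. Otherwise $\upsilon_i(t)=b_i(t)$, and (7) follows from (2) and (4). In that case, if $Q_i(t)\le Ve_i$, the queues grow by at most $R_i^{\max}$ and $\sigma_i$. If $Q_i(t)>Ve_i$, neither grows, because $\upsilon_i^{\max}\ge\max[R_i^{\max},\sigma_i]$. Thus (6) is preserved. ∎

### C. Application Reconfiguration

A *frame* is a sequence of configurations $g_1,\dots,g_T$ in which $h_0$ occurs in the last position and nowhere else. We set $g_0=h_0$. Frame $f$ starts in slot $t_f$, where $t_0=0$ and $t_{f+1}=t_f+T_f$. With $q=Q(t_f)$, the algorithm selects and then follows a frame that attains

$$\lambda(q)=\min_{T,\,g_1,\dots,g_T}\ \frac1T\sum_{\tau=0}^{T-1}\Big(J\tau+VW_{g_\tau g_{\tau+1}}-q\cdot\mu(g_{\tau+1})\Big). \tag{8}$$

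The minimum exists because the objective tends to infinity with $T$.

For every frame, the sum in (8) is at least $T\lambda(q)$. Apply this to the random frame $g_1,\dots,g_{T^{\rm dec}}$ of Section IV, take expectations, and use (3). For every $q$, this gives

$$\lambda(q)\le J\Upsilon/2+Vw^*-q\cdot\bar\mu. \tag{9}$$

## VI. Performance Analysis

Define

$$\phi(\sigma)=e\cdot(\sigma-\bar\mu-\bar\upsilon)^+,\qquad B_i=\frac{(1+\Upsilon)J_i}{2}+\delta(R_i^{\max})^2,\qquad \Gamma=\sum_i(R_i^{\max}+\sigma_i)\upsilon_i^{\max},$$

$$\mathrm{Cost}=\limsup_{F\to\infty}\frac{\mathbb E\sum_{t<t_F}\big(C(t)+W(t)+E(t)\big)}{\mathbb E\,t_F}.$$

**Theorem 1:** In the model of Section III, fix any benchmark. Run the algorithm from empty queues with $h_0\in\mathcal H'$, $V>0$ and $0\le\sigma\le\upsilon^{\max}$.

1) The average cost satisfies

$$\mathrm{Cost}\le c^*+w^*+e^*+\phi(\sigma)+\frac{\sum_iB_i}{V}. \tag{10}$$

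2) If $\sigma_i>0$, every request routed to queue $i$ departs. The number of whole slots between its arrival slot and its departure slot is less than

$$D_i=\frac{2Ve_i+R_i^{\max}+\sigma_i}{\sigma_i}. \tag{11}$$

Equivalently, it departs at most $\lceil D_i\rceil$ slots after it arrives.

3) Keep the back-end rule, but suppose that the routings and frames are chosen, without knowledge of the future, only so as to satisfy

$$VC(t)+U(t)\cdot R(t)\le\rho\,m(t), \tag{12}$$

$$\frac1{T_f}\sum_{\tau=0}^{T_f-1}\Big(\rho J\tau+VW(t_f+\tau)-Q(t_f)\cdot\mu(t_f+\tau)\Big)\le B'+\rho\,\lambda(Q(t_f)) \tag{13}$$

for all $t$ and $f$, with constants $\rho\ge1$ and $B'$. Then part 2 still holds, and

$$\mathrm{Cost}\le\rho\Big(c^*+w^*+e^*+\phi(\sigma)+\frac{\sum_iB_i+\Gamma}{V}\Big)+\frac{B'-\Gamma}{V}. \tag{14}$$

*Proof:* See Appendix A. ∎

*Discussion on the Cost Bounds:* Conditions (12) and (13) are [1, (24), (25)]. For the benchmark of [1], the bounds (10) and (14) give [1, (22), (26)], with the limit read as an upper limit. There are three improvements. The parameter $\delta$, which is $O(\log V)$ in [1], is now at most $4t_{\rm mix}$. The additional terms $1/V$ and $\rho/V$ are gone. The slack assumption $\epsilon>0$ of [1, Sec. III-B] is not needed.

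*Discussion on the Delay Bound:* The quantity $D_i$ is the bound in [1, (23)]. If delay means departure slot minus arrival slot, the ceiling cannot be dropped. Take one queue and one configuration, with $\mu=0.1$, $R^{\max}=\upsilon^{\max}=5$, $\sigma=4$ and $Ve=1$. Let the arrivals in slots $0,\dots,7$ be $1,5,5,5,5,0,0,0$, which has positive probability for i.i.d. arrivals uniform on $\{0,1,5\}$. At times $1,\dots,7$, the pair $(U,Z)$ equals

$$(0.9,0),\ (5.8,3.9),\ (5.7,2.8),\ (5.6,1.7),\ (5.5,0.6),\ (0.4,0),\ (0.3,3.9).$$

The last request of slot 4 departs in slot 7, three slots later, while $D=11/4$.

## VII. Conclusions

The guarantees of [1] follow from bounding minima by averages, one sample-path drift inequality, and one mixing estimate. Treating the randomness after the frames have been summed shortens the proof. It also removes the logarithmic factor and the slack assumption.

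## Appendix A: Proof of Theorem 1

Let $L(t)=\frac12\sum_i\big(U_i(t)^2+Z_i(t)^2\big)$ and $\tilde\upsilon_i=\max[\bar\upsilon_i,\sigma_i-\bar\mu_i]$. Then

$$0\le\tilde\upsilon\le\upsilon^{\max},\qquad \bar R\le\bar\mu+\tilde\upsilon,\qquad \sigma\le\bar\mu+\tilde\upsilon,\qquad e\cdot\tilde\upsilon=e^*+\phi(\sigma). \tag{15}$$

We use two lemmas, proved in Appendices B and C. When a frame $f$ is fixed, we write $q=Q(t_f)$, $\tau=t-t_f$ and $\Delta_f=L(t_{f+1})-L(t_f)$, and $\sum_t$ runs over the slots of that frame.

**Lemma 2:** Under the back-end rule, for any routings and configurations, every frame satisfies

$$\Delta_f+V\sum_tE(t)\le\sum_t\Big(\frac J2+J\tau+Ve\cdot\tilde\upsilon+U(t)\cdot(R(t)-\bar R)+q\cdot(\bar\mu-\mu(t))\Big). \tag{16}$$

**Lemma 3:** If the frame lengths are bounded by a constant, then for every $F$,

$$\mathbb E\sum_{t<t_F}\xi(t)\le\delta\sum_i(R_i^{\max})^2\;\mathbb E\,t_F+(1+\delta)VC_{\max}.$$

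*Parts 1 and 3:* Part 1 is the case $\rho=1$, $B'=0$ of (14), so we assume only (12) and (13). The one-slot frame shows that $\lambda(q)\le VW_{\max}$. Hence (13) gives $J(T_f-1)/2\le B'+\rho VW_{\max}+q\cdot\mu^{\max}$, and the frame lengths are bounded by (6).

By (5) and (9), conditions (12) and (13) imply

$$\sum_t\big(VC(t)+U(t)\cdot R(t)\big)\le\rho\sum_t\big(Vc^*+U(t)\cdot\bar R+\xi(t)\big),$$

$$\sum_t\big(\rho J\tau+VW(t)-q\cdot\mu(t)\big)\le\sum_t\Big(B'+\rho\big(J\Upsilon/2+Vw^*-q\cdot\bar\mu\big)\Big).$$

Add these to (16). With $\gamma=c^*+w^*+e\cdot\tilde\upsilon$, the result is

$$\Delta_f+V\sum_t\big(C(t)+W(t)+E(t)\big)\le\sum_t\Big(\frac J2+B'+\rho\Big(V\gamma+\frac{J\Upsilon}2+\xi(t)\Big)+(\rho-1)\eta(t)\Big), \tag{17}$$

where $\eta(t)=U(t)\cdot\bar R-J\tau-q\cdot\bar\mu-Ve\cdot\tilde\upsilon$. Since $U(t)\le q+\tau R^{\max}$ and $R^{\max}\cdot\bar R\le J$, (15) and (6) give

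$$\eta(t)\le q\cdot(\bar R-\bar\mu)-Ve\cdot\tilde\upsilon\le(q-Ve)\cdot\tilde\upsilon\le\Gamma.$$

Sum (17) over $f<F$. The drifts add up to $L(t_F)\ge0$. Taking expectations, and using Lemma 3, $\rho\ge1$ and $t_F\ge F$, we obtain

$$\frac{\mathbb E\sum_{t<t_F}\big(C(t)+W(t)+E(t)\big)}{\mathbb E\,t_F}\le\rho\Big(\gamma+\frac{\sum_iB_i}V\Big)+\frac{B'+(\rho-1)\Gamma}V+\frac{\rho(1+\delta)C_{\max}}F.$$

Letting $F\to\infty$ proves (14).

*Part 2:* Suppose a request joins queue $i$ in slot $t$ and is unfinished at the end of slot $t+n$, where $n\ge0$. By FIFO, the total of $\mu_i+\upsilon_i$ over slots $t+1,\dots,t+n$ is less than $U_i(t+1)$, and each of these slots falls under the first case of (4). Summing (4) over them gives $Z_i(t+n+1)>n\sigma_i-U_i(t+1)$. By (6), $n<D_i$. Only the back-end rule was used, so this also holds in the setting of part 3. ∎

## Appendix B: Sample-Path Drift Bound

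Here we prove Lemma 2. Fix $i$ and drop it from the notation. We treat the two queues together by letting $(y_\tau,A,\alpha_\tau,\beta_\tau)$ be either row of the following table.

| $y_\tau$ | $A$ | $\alpha_\tau$ | $\beta_\tau$ |
|---|---|---|---|
| $U(\tau)$ | $R^{\max}$ | $R(\tau)-s(\tau)$ | $\bar R-\mu(\tau)-\tilde\upsilon$ |
| $Z(\tau)$ | $\sigma$ | $\sigma-s(\tau)$ | $\sigma-\mu(\tau)-\tilde\upsilon$ |

In both rows, $A$, $|\alpha_\tau|$ and $|\beta_\tau|$ are at most $S$. We claim that on any interval of $T$ slots, relabeled $0,\dots,T-1$,

$$\Phi:=y_T^2-y_0^2-2\sum_{\tau=0}^{T-1}\big(y_\tau(\alpha_\tau-\beta_\tau)+y_0\beta_\tau\big)\le T^2(S^2+A^2). \tag{18}$$

We induct on $T$. The case $T=0$ is trivial, and for $T\ge1$ there are two cases.

First suppose that $y=Z$ and $y_1=0$. Then $0\le y_\tau\le\tau\sigma$ for $\tau\ge1$. Also $\alpha_\tau,\beta_\tau\in[\sigma-S,\sigma]$. Therefore

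$$\begin{aligned}\Phi&=y_T^2-y_0^2-2y_0\Big(\alpha_0+\sum_{\tau=1}^{T-1}\beta_\tau\Big)+2\sum_{\tau=1}^{T-1}y_\tau(\beta_\tau-\alpha_\tau)\\
&\le T^2\sigma^2+\big(2y_0T(S-\sigma)-y_0^2\big)+T^2\sigma S\\
&\le T^2\big(\sigma^2+(S-\sigma)^2+\sigma S\big)\le T^2(S^2+\sigma^2),\end{aligned}$$

where the last step uses $\sigma\le S$.

In every other case,

$$|y_1-y_0|\le S\qquad\text{and}\qquad y_1^2-y_0^2-2y_0\alpha_0\le S^2+A^2.$$

For $Z$, this holds because (7) forces $y_1=y_0+\alpha_0$. For $U$, the first bound comes from (2). The second comes from squaring (7), which gives $y_1^2\le(y_0-s(0))^2+2y_0R(0)+A^2$. Let $\Phi'$ be the quantity in (18) for the slots $1,\dots,T-1$. Then

$$\Phi-\Phi'=\big(y_1^2-y_0^2-2y_0\alpha_0\big)+2(y_1-y_0)\sum_{\tau=1}^{T-1}\beta_\tau\le(2T-1)(S^2+A^2).$$

Since $\Phi'\le(T-1)^2(S^2+A^2)$ by induction, (18) follows.

Now apply (18) to a frame, add the two rows, and divide by 2. In both rows $\beta_\tau\le\bar\mu-\mu(\tau)$, by (15). So the contribution of index $i$ to $\Delta_f$ is at most

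$$\frac{J_iT^2}2+\sum_{\tau=0}^{T-1}\Big(U(\tau)(R(\tau)-\bar R)+Q(\tau)(\tilde\upsilon-b(\tau))+Q(0)(\bar\mu-\mu(\tau))\Big).$$

The definition of $b$ gives $(Q(\tau)-Ve)(\tilde\upsilon-b(\tau))\le0$. Since $\upsilon(\tau)\le b(\tau)$, the middle term of the sum is at most $Ve(\tilde\upsilon-\upsilon(\tau))$. Summing over $i$ and writing $T^2/2=\sum_{\tau<T}(1/2+\tau)$ yields (16). ∎

## Appendix C: Markov Correlation Bound

Here we prove Lemma 3. Let $\psi$ be a function of the environment with values in $[0,\psi_{\max}]$ and $\pi$-mean $\bar\psi$. Let $Y(t)$ be a bounded process that vanishes at $t=0$ and after some deterministic time. Assume that $Y(j+1)$ is determined by the history through slot $j$.

The increment $I_j=Y(j+1)-Y(j)$ is determined by the same history. Given that history, for $t>j$, the conditional mean of $\psi(x(t))-\bar\psi$ has absolute value at most $\psi_{\max}d(t-j)$. Since $Y(t)=\sum_{j<t}I_j$,

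$$\mathbb E\sum_{t\ge0}Y(t)\big(\psi(x(t))-\bar\psi\big)\le\psi_{\max}\sum_{j\ge0}\mathbb E|I_j|\sum_{t>j}d(t-j)=\delta\,\psi_{\max}\,\mathbb E\sum_{j\ge0}I_j^+. \tag{19}$$

The equality uses (1) and $\sum_j|I_j|=2\sum_jI_j^+$, which holds because $Y$ starts and ends at zero.

The time $t_F$ is bounded, and $t_F\le j+1$ exactly when $h_0$ occurs at least $F$ times among $h(0),\dots,h(j)$. So (19) applies to both of the following choices.

- Take $Y(t)=U_i(t)\mathbf 1\{t<t_F\}$ and $\psi(x)=(\bar R_x)_i$. Then $\sum_jI_j^+\le R_i^{\max}t_F$, and (19) is at most $\delta(R_i^{\max})^2\,\mathbb E\,t_F$.
- Take $Y(t)=V\mathbf 1\{0<t<t_F\}$ and $\psi(x)=\bar C_x$. Then $\sum_jI_j^+\le V$, and (19) is at most $\delta VC_{\max}$.

The only remaining term of $\sum_{t<t_F}\xi(t)$ is $V(\bar C_{x(0)}-c^*)\le VC_{\max}$. Adding these bounds proves the lemma. ∎
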